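\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\|#1\|_F}

\title{A Short Proof and a Correction of the LoRA Rank Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{park} asserts that linearized LoRA with Gaussian features and squared-error loss has no spurious second-order stationary point once $r(m+n)-r^2>C^*\cdot KN$, for a constant $C^*$ estimated at $1.35$. We give a short proof of the case that is true and disprove the rest. First, without weight decay the theorem holds with $C^*=2$, for every label, and in fact whenever $r\max(m,n)\ge KN$. The proof is half a page of linear algebra with one use of Sard's theorem. Second, no constant below $2$ works almost surely, although every constant above $1$ works with overwhelming probability for a fixed label. Third, with any positive weight decay the theorem is false for every constant, so it cannot be proved in the generality in which it is stated. In that case we prove optimality up to a multiplicative factor instead.
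\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank adaptation (LoRA, \citealp{hu}) fine-tunes an $m\times n$ weight matrix through an update $uv^\top$ whose factors have $r$ columns. The factorization makes training nonconvex even after the network is linearized. One would therefore like to know which ranks guarantee that every second-order stationary point (SOSP) is a global minimum.

For $N$ samples with $K$ outputs, \citet{jang} obtain this guarantee for a generically perturbed loss when $r(r+1)/2>KN$. Theorem~1 of \citet{park} proposes a condition that improves with width. It states that, for Gaussian-iid features and almost every label, all SOSPs of the squared-error (MSE) objective with weight decay $\lambda\ge0$ are global provided that
\begin{equation}
r(m+n)-r^2>C^*\cdot KN .
\label{eq:capacity}
\end{equation}
The argument there has four parts: a nuclear-norm certificate, a dimension count, a block decomposition of the Hessian, and a matching against the Marchenko--Pastur edge. The last part is heuristic. It gives $C^*=(1-\sqrt c)^{-2}$ with $c$ undetermined, and the value $C^*\approx1.35$ is fitted to simulations.

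We show that the truth of this statement depends on $\lambda$. For $\lambda=0$ we prove it with $C^*=2$ and with no exceptional labels (Theorem~\ref{thm:main}). The idea is to move one factor only. If that factor has at least $KN$ entries, then at a non-optimal stationary point some change of it leaves all predictions fixed. The second-order condition turns this change into a degeneracy that generic features do not have. No balancing, singular value decomposition or random matrix theory is needed.

The other results mark the limits of the statement, and the proof of Theorem~\ref{thm:main} uses none of them. The constant $2$ is optimal (Proposition~\ref{prop:sharp}), but $1.35$ is admissible if one fixes the label and accepts a very small failure probability (Proposition~\ref{prop:whp}). For $\lambda>0$ the statement fails for every $C^*$, with probability close to one (Proposition~\ref{prop:decay}), and an approximate version holds in its place (Proposition~\ref{prop:approx}).

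Section~\ref{sec:related} credits earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:theory} states the results, Section~\ref{sec:canonical} applies them at the usual dimensions, and Sections~\ref{sec:limitations} and~\ref{sec:conclusion} discuss their scope. Appendix~\ref{app:main} contains the entire proof of the theorem.

\section{Related work}
\label{sec:related}

\paragraph{LoRA landscapes.}
The closest works are \citet{park}, who proposed \eqref{eq:capacity}, and \citet{jang}, who brought Sard's theorem to this problem. We know of no other proof of a threshold of the form \eqref{eq:capacity}. \citet{nguyen} obtain rank conditions of the $r(r+1)/2$ type without linearization. \citet{kim} and \citet{zhang} work under restricted convexity and smoothness assumptions, which we do not make.

\paragraph{Factorized problems and genericity.}
Lemma~\ref{lem:generic} is a rectangular analogue of generic nondegeneracy in semidefinite programming \citep{aho}. Part~(ii) of Lemma~\ref{lem:flat} is the familiar principle that rank-deficient SOSPs are optimal \citep{journee}. The count of negative directions behind Proposition~\ref{prop:approx} follows \citet{bvb}.

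\paragraph{Spurious minima.}
\citet{ww} construct spurious SOSPs of factorized semidefinite programs for a positive-measure set of costs, and Proposition~\ref{prop:sharp} is in that spirit. \citet{mcrae} construct spurious minima for matrix sensing with weight decay, and observe them numerically for Gaussian measurements. Proposition~\ref{prop:decay} adapts the eigenvector sign argument of \citet{lax}. Proposition~\ref{prop:whp} is a Kac--Rice count \citep{aw}. The idea that a semidefinite Hessian is rare enough to outweigh exponentially many critical points appears in \citet{dm}.

\section{Setup and background}
\label{sec:setup}

Put $M=KN$ and $D=r(m+n)-r^2$. The \emph{features} $A_1,\dots,A_M\in\R^{m\times n}$ are the Jacobians of the $K$ outputs at the $N$ samples. They define $\A(\delta)=(\langle A_i,\delta\rangle)_{i\le M}$, with adjoint $\A^*z=\sum_iz_iA_i$ for the Frobenius inner product. \emph{Gaussian features} have independent standard normal entries; another variance only rescales the problem. We subtract the pretrained outputs from the labels and call the result $y\in\R^M$.

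\paragraph{LoRA.}
For $u\in\R^{m\times r}$ and $v\in\R^{n\times r}$ the objective is
\[
\hat L_\lambda(u,v)=\hat L(uv^\top)+\tfrac\lambda2\bigl(\fnorm u^2+\fnorm v^2\bigr),
\qquad
\hat L(\delta)=\tfrac1{2N}\|\A(\delta)-y\|^2 .
\]

\paragraph{Stationarity.}
Let $R=\nabla\hat L(uv^\top)=\frac1N\A^*(\A(uv^\top)-y)$. Expanding $\hat L_\lambda(u+a,v+b)$ to second order shows that $(u,v)$ is an SOSP exactly when
\begin{gather}
Rv=-\lambda u,\qquad R^\top u=-\lambda v,
\label{eq:first}\\
\tfrac1N\|\A(av^\top+ub^\top)\|^2+2\langle Rb,a\rangle+\lambda\bigl(\fnorm a^2+\fnorm b^2\bigr)\ge0
\label{eq:second}
\end{gather}
for all $a\in\R^{m\times r}$ and $b\in\R^{n\times r}$. An SOSP or a local minimum is \emph{spurious} if it is not a global minimum. We write $\V_r$ for the set of $m\times n$ matrices of rank at most $r$, and $\|\cdot\|_*$ for the nuclear norm.

\section{Theoretical results}
\label{sec:theory}

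\subsection{The threshold via a one-sided perturbation}
\label{ssec:main}

We need a single property of the features. It involves neither the labels nor the rank.

\begin{lemma}[Nondegeneracy]
\label{lem:generic}
For Lebesgue-almost every choice of features, there are no nonzero matrices $R\in\operatorname{span}(A_1,\dots,A_M)$ and $Z\in\ker\A$ with $R^\top Z=0$ and $ZR^\top=0$.
\end{lemma}

We also need a single consequence of the second-order condition.

\begin{lemma}[Flat directions]
\label{lem:flat}
Let $(u,v)$ be an SOSP of $\hat L_0$ and let $b\in\R^{n\times r}$.
\textup{(i)} If $\A(ub^\top)=0$, then $Rb=0$.
\textup{(ii)} If $ub^\top=0$ and $b\ne0$, then $R=0$.
\end{lemma}

\begin{theorem}[Rank threshold, MSE]
\label{thm:main}
For almost every choice of features, and so almost surely for Gaussian features, the following holds for every $y$. If
\begin{equation}
r\max(m,n)\ge KN,
\label{eq:threshold}
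\end{equation}
then every SOSP of $\hat L_0$ has $R=0$ and is a global minimum. In particular, this holds whenever $r(m+n)-r^2>2KN$.
\end{theorem}

In outline, if $R\neq0$ then a dimension count gives $b\ne0$ with $\A(ub^\top)=0$, and by Lemma~\ref{lem:flat} the matrix $Z=ub^\top$ contradicts Lemma~\ref{lem:generic}. Appendix~\ref{app:main} proves all three statements. In the parametrization of \citet{park}, $C^*=2$ corresponds to $c=(1-1/\sqrt2)^2$.

\subsection{The value of the constant \texorpdfstring{$C^*$}{C*}}
\label{ssec:constant}

Whenever $r$ is a real restriction on the rank, condition \eqref{eq:threshold} is also necessary.

\begin{proposition}[Sharpness]
\label{prop:sharp}
If $1\le r<\min(m,n)$ and $r\max(m,n)<KN$, then $\hat L_0$ has a spurious local minimum for a nonempty open set of pairs $(\A,y)$.
\end{proposition}

Take $r=1$, $m=n$ and $M=n+1$. Then $D/M=(2n-1)/(n+1)$, which exceeds $1.35$ for $n\ge4$ and tends to $2$. Nonempty open sets have positive Gaussian measure, so $2$ is the least constant for which \eqref{eq:capacity} suffices almost surely, even if a null set of labels is excluded. Smaller constants are valid in a weaker sense.

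\begin{proposition}[Fixed labels]
\label{prop:whp}
There are absolute constants $c_0,c_1>0$ with the following property. If $D>M$ and $y$ is fixed, then for Gaussian features
\[
\Pr\bigl(\hat L_0\text{ has a spurious SOSP}\bigr)\le c_1\,45^D e^{-c_0(D-M)^2}.
\]
\end{proposition}

Under \eqref{eq:capacity} with any fixed $C^*>1$, including $1.35$, the bound is $e^{-\Omega(D^2)}$ as $D\to\infty$. The two propositions are proved in Appendices~\ref{app:sharp} and~\ref{app:whp}.

\subsection{The effect of weight decay}
\label{ssec:decay}

With weight decay, no amount of width removes spurious minima at rank one.

\begin{proposition}[Failure for $\lambda>0$]
\label{prop:decay}
Let $\lambda>0$, $r=1$, $m=n\ge2$ and $M\ge6$. With probability at least $1-2^{2-M}$ over Gaussian features, $\hat L_\lambda$ has a spurious local minimum for a nonempty open set of labels.
\end{proposition}

Here $D/M=(2n-1)/M$ can be arbitrarily large. Theorem~1 of \citet{park} is therefore false for every $\lambda>0$ and every $C^*$. It remains false if its conclusion for almost every label is required only with high probability over the features. What survives is approximate optimality.

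\begin{proposition}[Approximate optimality]
\label{prop:approx}
Let $D\ge3M$. For almost every choice of features there is a finite $\kappa\ge1$ such that, for every $\lambda>0$ and every $y$, each SOSP satisfies
$\hat L_\lambda(u,v)\le\hat L(\delta)+\kappa\lambda\|\delta\|_*$ for all $\delta\in\R^{m\times n}$.
In particular, $\hat L_\lambda(u,v)\le\kappa\min\hat L_\lambda$.
\end{proposition}

The proofs are in Appendices~\ref{app:decay} and~\ref{app:approx}.

\section{The canonical setup}
\label{sec:canonical}

The running example of \citet{park} has $m=n=768$, $K=2$ and $N=32$. For generic features and $\lambda=0$, Theorem~\ref{thm:main} confirms that rank one suffices. It continues to suffice up to $N=384$, and by Proposition~\ref{prop:sharp} the almost-sure guarantee ends there. For $\lambda>0$ and $N=32$ the ratio $D/M$ is about $24$. Even so, with probability at least $1-2^{-62}$, Gaussian features admit an open set of labels with spurious minima at rank one.

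\section{Limitations}
\label{sec:limitations}

We prove the original statement only for $\lambda=0$, since it is false otherwise. Proposition~\ref{prop:whp} fixes the label before the features are drawn, and we do not prove a version uniform in the label. The bad labels of Proposition~\ref{prop:decay} depend on the features and on $\lambda$, and we do not claim that they are typical. The factor $\kappa$ comes from compactness and is not estimated. Finally, Jacobians of real networks are structured and may lie in the null set excluded by Lemma~\ref{lem:generic}.

\section{Conclusion}
\label{sec:conclusion}

Without weight decay, the threshold of \citet{park} follows from perturbing one factor and applying Sard's theorem once. Its exact form is $r\max(m,n)\ge KN$, which gives the optimal constant $C^*=2$. With weight decay, a condition of the form \eqref{eq:capacity} bounds how far an SOSP is from optimal but does not exclude spurious minima.

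\appendix

\section{Proofs for the threshold (Section~\ref{ssec:main})}
\label{app:main}

The only outside result used here is Sard's theorem: for a $C^\infty$ map between Euclidean spaces, the image of the set where the derivative is not surjective has measure zero.

\subsection{Proof of Lemma~\ref{lem:generic}}

Suppose that such $R$ and $Z$ exist. After renumbering the features and rescaling $R$, we have $R=A_1+\sum_{i\ge2}t_iA_i$. Write $R=PQ^\top$, where $P\in\R^{m\times s}$ and $Q\in\R^{n\times s}$ have full column rank. Then $R^\top Z=0$ and $ZR^\top=0$ give $P^\top Z=0$ and $ZQ=0$. The matrix $A_1$ is the value at $(P,Q,t)$ of the polynomial map
\[
\Phi_s(P,Q,t)=PQ^\top-\sum_{i\ge2}t_iA_i .
\]
Every directional derivative $\dot PQ^\top+P\dot Q^\top-\sum_{i\ge2}\dot t_iA_i$ at that point is orthogonal to $Z$, term by term. So $A_1$ is a critical value of $\Phi_s$. For fixed $A_2,\dots,A_M$, Sard's theorem confines $A_1$ to a null set. There are finitely many choices of $s$ and of the numbering, so Fubini's theorem finishes the proof. \hfill$\square$

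\subsection{Proof of Lemma~\ref{lem:flat}}

(i) Condition \eqref{eq:second} at $(a,\tau b)$ reads $\frac1N\|\A(av^\top)\|^2+2\tau\langle Rb,a\rangle\ge0$. This holds for all real $\tau$, so $\langle Rb,a\rangle=0$ for every $a$.

(ii) For every $T\in\R^{n\times n}$ we have $u(Tb)^\top=0$, so $RTb=0$ by (i). A nonzero column of $b$ can be sent to any vector by a suitable $T$. Hence $R=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Take features as in Lemma~\ref{lem:generic}. Transposing if necessary, assume $n\ge m$, so that $rn\ge M$. Suppose that an SOSP has $R=\A^*z\ne0$. By \eqref{eq:first}, $R^\top u=0$, and so
\[
\langle z,\A(ub^\top)\rangle=\langle R^\top u,b\rangle=0\qquad\text{for all }b\in\R^{n\times r}.
\]
Thus $b\mapsto\A(ub^\top)$ maps a space of dimension $rn\ge M$ into $z^\perp$, which has dimension $M-1$. Choose $b\neq0$ in its kernel and put $Z=ub^\top\in\ker\A$. Lemma~\ref{lem:flat} gives $Rb=0$ and $Z\ne0$. But then $R^\top Z=(R^\top u)b^\top=0$ and $ZR^\top=u(Rb)^\top=0$, contradicting Lemma~\ref{lem:generic}.

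Hence $R=\nabla\hat L(uv^\top)=0$, and $uv^\top$ minimizes the convex function $\hat L$ over all matrices. The last assertion follows from $r(m+n)-r^2\le2r\max(m,n)$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\paragraph{A stable criterion.}
For $\lambda\ge0$ let $F=\hat L+\lambda\|\cdot\|_*$. Let $\mathcal B$ and $\mathcal S$ be the intersections of $\V_r$ with a closed ball and with its boundary sphere. Suppose that
\begin{equation}
\inf_{\V_r}F<\min_{\mathcal B}F<\min_{\mathcal S}F .
\label{eq:trap}
\end{equation}
Then a minimizer over $\mathcal B$ is a non-global local minimum of $F$ on $\V_r$. We have $\hat L_\lambda(u,v)\ge F(uv^\top)$, and each matrix in $\V_r$ has a factorization attaining equality, obtained by splitting its singular values evenly. So $\hat L_\lambda$ has a spurious local minimum. Since $\mathcal B$ and $\mathcal S$ are compact, \eqref{eq:trap} persists under small changes of $(\A,y)$.

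\paragraph{The example.}
Assume $m\le n$. Split the rows of $\delta$ into blocks of sizes $r,m-r$ and its columns into blocks of sizes $r,m-r,n-m$. Choose features and labels so that
\[
2N\hat L(\delta)=\fnorm{\delta_{11}-I}^2+\fnorm{\delta_{12}-\delta_{21}^\top}^2+\fnorm{\delta_{13}}^2+\bigl(\operatorname{tr}\delta_{22}+\tfrac32\bigr)^2 .
\]
This uses $rn+1\le M$ features, and we set the other features and labels to zero. Let $\delta^0$ have $\delta_{11}=I$ and all other blocks zero. Near $\delta^0$, the blocks $\delta_{11},\delta_{12},\delta_{13},\delta_{21}$ are coordinates on $\V_r$, and $\delta_{22}=\delta_{21}\delta_{11}^{-1}\delta_{12}$. Up to terms of third order, $2N\hat L$ equals
\[
\tfrac94+\fnorm{\delta_{11}-I}^2+\fnorm{\delta_{13}}^2+\fnorm{\delta_{12}}^2+\fnorm{\delta_{21}}^2+\langle\delta_{12},\delta_{21}^\top\rangle .
\]
The quadratic part is positive definite, so $\delta^0$ is a strict local minimum on $\V_r$. Now change one diagonal entry of $\delta^0_{11}$ to $0$ and one diagonal entry of $\delta^0_{22}$ to $-\frac32$. The resulting matrix has rank $r$ and value $1<\frac94$. So \eqref{eq:trap} holds, with $\lambda=0$, for a small ball around $\delta^0$. \hfill$\square$

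\section{Proof of Proposition~\ref{prop:whp}}
\label{app:whp}

Besides Sard's theorem and the area formula, we use three published facts.
\begin{itemize}
\item[(a)] A subset of $\R^D$ defined by polynomial equations of degree at most $3$ has at most $3\cdot5^{D-1}$ connected components \citep{milnor}.
\item[(b)] A polynomial $J$ of degree at most $k$ in Gaussian variables satisfies $\|J\|_4\le3^{k/2}\|J\|_2$ \citep[Chapter~5]{janson}. With H\"older's inequality $\|J\|_2\le\|J\|_1^{1/3}\|J\|_4^{2/3}$, this gives $\|J\|_2\le3^k\|J\|_1$.
\item[(c)] Let $\Xi$ be a $d\times d$ matrix of independent real standard normals. The empirical spectral measure of $\Xi/\sqrt d$ obeys a large deviation principle at speed $d^2$, with a good rate function that vanishes only at the circular law \citep{bz}. The measures carried by the closed right half-plane form a closed set that omits this law. So the probability $p_d$ that all eigenvalues of $\Xi$ have nonnegative real part satisfies $\sqrt{p_d}\le c_1e^{-c_0d^2}$ for absolute constants $c_0,c_1>0$.
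\end{itemize}
Assume $m\le n$. By Theorem~\ref{thm:main} we may assume $rn<M<D$, which forces $r<m$. Put $d=D-M$ and $k=D+M-1$.

At a spurious SOSP we have $R\ne0$, so $u$ and $v$ have rank $r$ by Lemma~\ref{lem:flat}(ii) and its transpose. Thus $\delta=uv^\top$ is a critical point of $\hat L$ on the $D$-dimensional manifold of rank-$r$ matrices, with residual $z=\A(\delta)-y\neq0$. The tangent space $T_\delta=\{av^\top+ub^\top\}$ contains $\delta$, so $\langle z,y+z\rangle=0$. This is impossible if $y=0$, so assume $y\ne0$.

\paragraph{Step 1: A counting formula.}
The pairs $\theta=(\delta,z)$ with $\operatorname{rank}\delta=r$, $z\ne0$ and $\langle z,y+z\rangle=0$ form a manifold $\Theta$ of dimension $k$. Let
\[
E_\theta=\{\A:\ \A^*z\perp T_\delta,\ \A(\delta)=y+z\}.
\]
In an orthonormal basis of $\R^M$ that begins with $z/\|z\|$, these conditions read
\begin{equation}
A_1\perp T_\delta,\qquad\langle A_i,\delta\rangle=y_i\quad(i\ge2).
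\label{eq:fiber}
\end{equation}
So $E_\theta$ is an affine space of codimension $k$. In a small chart of $\Theta$, parametrize it smoothly as $\A=e(\theta)+O(\theta)w$, where $e(\theta)$ is its point nearest the origin and $O(\theta)$ is a linear isometry. The map $(\theta,w)\mapsto\A$ acts between spaces of equal dimension. Its Jacobian determinant $J_\theta(w)$ has degree at most $k$ in $w$, because $k$ columns are affine in $w$ and the others do not depend on $w$.

The Gaussian density of $\A$ is a function of $\theta$ times the standard Gaussian density of $w$. Partition $\Theta$ into countably many Borel pieces inside such charts. The area formula then gives a measure $\mu$ on $\Theta$ such that, for every Borel condition $\mathcal C$ on $(\theta,\A)$,
\begin{equation}
\E\,\#\{\theta:\A\in E_\theta\text{ and }\mathcal C\text{ holds}\}=\int_\Theta\E_w\bigl[|J_\theta|\mathbf 1_{\mathcal C}\bigr]\,d\mu(\theta),
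\label{eq:count}
\end{equation}
where $w$ is standard Gaussian.

\paragraph{Step 2: The total count.}
By Sard's theorem, for almost every $\A$ the points $\theta$ with $\A\in E_\theta$ are isolated. They correspond to distinct isolated critical points $\delta$. After a common rotation of $\R^m$, any finite set of these lies in the chart $\delta=\binom{I_r}{u'}v^\top$. In the $D$ coordinates $(u',v)$ the loss is a quartic, so its critical points solve cubic equations. By (a) at most $5^D$ of them are isolated. Hence $\int\E_w|J_\theta|\,d\mu\le5^D$.

\paragraph{Step 3: The second-order condition is rare.}
Fix $\theta$ and choose orthonormal bases in which $\delta=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ invertible of size $r$. For $\A\in E_\theta$, only the block $R_{22}$ of $R$ can be nonzero. If $uv^\top=\delta$ and $Z=av^\top+ub^\top$, then $(ab^\top)_{22}=Z_{21}\Sigma^{-1}Z_{12}$. So \eqref{eq:second} implies the condition
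\[
\mathcal C:\qquad\langle Z_{21},\Lambda Z_{12}\rangle\ge0\quad\text{for all }Z\in T'\cap\ker\A,
\]
where $T'=T_\delta\cap\delta^\perp$ and $\Lambda$ is the linear map $Z_{12}\mapsto R_{22}Z_{12}^\top\Sigma^{-1}$.

Let $w$ be Gaussian. By \eqref{eq:fiber}, $\Lambda\ne0$ almost surely, and $T'\cap\ker\A$ is a uniformly random $d$-dimensional subspace of $T'$, independent of $\Lambda$. Realize it as the span of $d$ independent standard Gaussian vectors in $T'$. Their vectorized $21$ and $12$ blocks are the columns of independent standard Gaussian matrices $\Omega_1$ and $\Omega_2$. Then $\mathcal C$ says that $\Omega_1^\top\Lambda\Omega_2$ has positive semidefinite symmetric part. Given $\Lambda$ and $\Omega_2$, this matrix has the law of $\Xi S$, where $S=((\Lambda\Omega_2)^\top\Lambda\Omega_2)^{1/2}$ is almost surely nonzero.

Suppose that $\Xi S+S\Xi^\top\succeq0$. If $S$ is singular, fix $x\ne0$ in its kernel. The quadratic form vanishes at $x$, so $S\Xi^\top x=0$, an event of probability zero. If $S\succ0$ and $\Xi^\top x=\zeta x$ with $x\neq0$ complex, then $0\le x^*(\Xi S+S\Xi^\top)x=2\operatorname{Re}(\zeta)\,x^*Sx$, so $\operatorname{Re}\zeta\ge0$. Therefore $\Pr_w(\mathcal C)\le p_d$.

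\paragraph{Step 4: Conclusion.}
By Cauchy--Schwarz and (b), $\E_w[|J_\theta|\mathbf 1_{\mathcal C}]\le3^k\sqrt{p_d}\;\E_w|J_\theta|$. By \eqref{eq:count} and Step~2, a spurious SOSP exists with probability at most $3^k5^D\sqrt{p_d}$. Now use $k\le2D$ and (c). \hfill$\square$

\section{Proof of Proposition~\ref{prop:decay}}
\label{app:decay}

We find a combination of the features whose top singular value is double. For suitable labels, the problem then reduces to finding the nearest point on an elliptic cone, which has two local solutions.

\paragraph{Step 1: A double singular value.}
Let $\mathcal O$ be the set of $n\times n$ matrices with $\sigma_1>\sigma_2$. On $\mathcal O$, the pair of top left and right unit singular vectors is determined up to a common sign, and these pairs form a two-sheeted covering of $\mathcal O$. Condition on $A_1$, which lies in $\mathcal O$ almost surely. By orthogonal invariance we may take it to be diagonal with top pair $(e_1,e_1)$.

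For $i\ge2$ consider the path $A_1\cos t+A_i\sin t$, $0\le t\le\pi$. If it stays in $\mathcal O$, it carries $(e_1,e_1)$ to a top pair of $-A_1$, which is $\xi_i(e_1,-e_1)$ for some $\xi_i=\pm1$. Otherwise put $\xi_i=0$. Transposing $A_i$ swaps the left and right vectors along the path, so it changes the sign of $\xi_i$. The $\xi_i$ are thus independent and symmetric. The probability that they are all equal and nonzero is at most $2^{2-M}$.

Almost surely, any three features are linearly independent. If all nonzero matrices in $\operatorname{span}(A_1,A_i,A_j)$ lie in $\mathcal O$, then moving $A_i$ linearly to $A_j$ is a homotopy of paths in $\mathcal O$ with fixed endpoints, so $\xi_i=\xi_j\ne0$. Hence, with probability at least $1-2^{2-M}$, one of these spans contains a matrix $B$ with $\sigma_1=\sigma_2>0$. Scale it so that $\opnorm B=\lambda$, and write $B=\A^*z$.

Almost surely the multiplicity is exactly two. Indeed, for $n\ge3$ the matrices with $\sigma_1=\sigma_2=\sigma_3$ form a semialgebraic cone. They are described by two orthogonal matrices and $n-2$ singular values, with a redundant $O(3)$, so the cone has dimension at most $n(n-1)+(n-2)-3=n^2-5$. Its sum with the span of two features is a null set, which the third feature avoids.

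\paragraph{Step 2: An elliptic cone.}
Let $U,V\in\R^{n\times2}$ hold matching top singular vectors of $B$. The function $\psi(\delta)=\lambda\|\delta\|_*-\langle B,\delta\rangle$ is nonnegative, and its zero set in $\V_1$ is
\[
\Gamma=\{Uww^\top V^\top:w\in\R^2\}.
\]
On symmetric $2\times2$ matrices consider the quadratic form $g(S)=\|\A(USV^\top)\|^2$. For each of the finitely many triples $(1,i,j)$, choose $B,U,V$, when they exist, as semialgebraic functions of those three features. The other $M-3\ge3$ features add an independent $3\times3$ Wishart form to $g$, so the conditional law of $g$ has a density. Almost surely, then, $g$ is positive definite and the form $\det S$ has distinct eigenvalues relative to $g$.

The form $\det S$ has signature $(+,-,-)$, and the matrices $ww^\top$ make up one half of its null cone. So the matrices $USV^\top$ have $g$-orthonormal coordinates in which
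\[
\Gamma=\Bigl\{x\in\R^3:x_3=\sqrt{\alpha x_1^2+\beta x_2^2}\Bigr\},\qquad\alpha>\beta>0 .
\]
Let $\delta_\eta$ have coordinates $(\eta,0,1)$, and put $f_\eta(\delta)=\|\A(\delta-\delta_\eta)\|^2$. On $\Gamma$,
\[
f_0=x_3^2/\alpha+(x_3-1)^2+(1-\beta/\alpha)x_2^2 ,
\]
which has exactly two minimizers, $(\pm\sqrt\alpha,0,\alpha)/(1+\alpha)$. Take $\mathcal B,\mathcal S\subset\V_1$ as in Appendix~\ref{app:sharp}, centered at the minimizer with $x_1<0$, and so small that $x_1<0$ on $\mathcal B\cap\Gamma$. For small $\eta>0$,
\begin{equation}
\inf_\Gamma f_\eta<\min_{\mathcal B\cap\Gamma}f_\eta<\min_{\mathcal S\cap\Gamma}f_\eta .
\label{eq:cone}
\end{equation}
The second inequality holds at $\eta=0$ and persists by continuity. The first holds because the reflection $x_1\mapsto-x_1$ strictly lowers $f_\eta$ at each point of $\mathcal B\cap\Gamma$. Fix such an $\eta$.

\paragraph{Step 3: The labels.}
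Set $y=Nz+\varepsilon\A(\delta_\eta)$ with $\varepsilon>0$. Expanding the square in $F=\hat L+\lambda\|\cdot\|_*$ gives
\[
F(\varepsilon\delta)=\text{const}+\frac{\varepsilon^2}{2N}\Bigl[f_\eta(\delta)+\frac{2N}\varepsilon\psi(\delta)\Bigr].
\]
The bracket equals $f_\eta$ on $\Gamma$. As $\varepsilon\to0$, compactness shows that its minima over $\mathcal B$ and $\mathcal S$ tend to the minima of $f_\eta$ over $\mathcal B\cap\Gamma$ and $\mathcal S\cap\Gamma$. So for small $\varepsilon$, \eqref{eq:cone} gives \eqref{eq:trap} for the sets $\varepsilon\mathcal B$ and $\varepsilon\mathcal S$. A spurious local minimum therefore exists for all labels near $y$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

\paragraph{The factor $\kappa$.}
Let $s<\min(m,n)$ satisfy $(m-s)(n-s)\ge M$. The cone $\V_s$ has codimension $(m-s)(n-s)$, so its sum with the span of $M-1$ features is a null set. Hence, for almost all features, their span contains no nonzero matrix of rank at most $s$. By compactness, $\sigma_1/\sigma_{s+1}$ is bounded on the nonzero matrices in the span. Let $\kappa\ge1$ be a bound valid for all such $s$.

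\paragraph{Bounding the gradient.}
We claim that $\opnorm R\le\kappa\lambda$ at every SOSP. Let $s$ be the number of singular values of $R$ above $\lambda$. We may assume $s\ge1$. Let $U,V$ hold the corresponding singular vectors. For nonzero $C\in\R^{s\times r}$, the direction $(a,b)=(UC,-VC)$ makes the sum of the last two terms of \eqref{eq:second} negative. The linear map $C\mapsto\A(UCv^\top-uC^\top V^\top)$ is therefore injective, and $rs\le M$.

If $vw=0$ for some $w\ne0$, then $uw=0$ by \eqref{eq:first}, and $C=e_1w^\top$ contradicts injectivity. So $v$ has rank $r$. Since $R^\top Rv=\lambda^2v$, at least $r$ singular values of $R$ equal $\lambda$, and $s+r\le\min(m,n)$. Consequently
\[
(m-s)(n-s)=(m-s-r)(n-s-r)+D-2rs\ge3M-2M=M .
\]
Thus $\opnorm R\le\kappa\,\sigma_{s+1}(R)\le\kappa\lambda$.

\paragraph{Bounding the loss.}
By \eqref{eq:first}, $\langle R,uv^\top\rangle=-\lambda\fnorm u^2=-\lambda\fnorm v^2$. Convexity of $\hat L$ now gives, for every $\delta$,
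\[
\hat L_\lambda(u,v)=\hat L(uv^\top)-\langle R,uv^\top\rangle\le\hat L(\delta)-\langle R,\delta\rangle\le\hat L(\delta)+\kappa\lambda\|\delta\|_* .
\]
At $\delta=u'v'^\top$ the right side is at most $\kappa\hat L_\lambda(u',v')$, which proves the last assertion. \hfill$\square$

\end{document}
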